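# NEWTON DERIVED METHODS FOR RANDOM EQUATIONS AND INEQUALITIES: A SHARP THRESHOLD FOR LIPSCHITZ ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pshenichnyi [13] and Robinson [14] adapted Newton's method to mixed systems of equations and inequalities, and Polak and Teodoru [12] stabilized it with gradient steps. The global analysis in [12] requires Robinson's linear independence (LI) condition on an entire level set. The paper closes by reporting that the method works in experiments where this condition fails. How far beyond the LI condition can such a method go?

We study this question for Gaussian polynomial systems of fixed degree on the unit sphere of $\mathbb R^n$, with about $\alpha n$ equations and $\beta n$ inequalities, as $n\to\infty$. By Wendel's theorem [16], the LI condition holds at a fixed point with high probability if $\alpha+\beta/2<1$, and fails if $\alpha+\beta/2>1$. We define a number $\rho(\alpha,\beta)$ by a scalar stochastic control problem and prove the following, with probability tending to one.

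* A method that evaluates a bounded number of Jacobians brings the normalized residual down to $\rho+\varepsilon$. This method is Lipschitz in the coefficients, and no Lipschitz algorithm reaches $\rho-\varepsilon$ (Theorems 1 and 3).
* If $\alpha<1$ and $(\alpha,\beta)$ lies strictly inside the region $\rho=0$, Robinson's iteration can then be started and converges quadratically to an exact solution (Theorem 2).
* For Kostlan forms of degree $d\ge2$ with zero right-hand sides, this region extends well past the LI line. It contains $\alpha+2\beta/5<1$. It also contains all $\alpha<1$, $\beta<\beta_0$, where $\beta_0>0$ is absolute. With inequalities alone, Lipschitz algorithms fail for $\beta>8$, although solutions exist for $\beta<\frac12\log(d/2)$ (Theorem 4).

The negative results concern Lipschitz algorithms only. They are not lower bounds for all polynomial time algorithms.

The closest work on nonlinear systems is by Montanari and Subag, and treats equations. They give Hessian descent methods [8], exact solutions for nearly square Kostlan systems [9], and a matching bound for Lipschitz algorithms [10]. Solving the inequalities as equations by [9] requires $\alpha+\beta\le1$.

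For linear constraints, control descriptions of what algorithms can attain are due to El Alaoui and Sellke [3], Montanari and Zhou [11], and Huang, Sellke and Sun [6]. Our control problem is a nonlinear counterpart of the one in [6], where the gradual disclosure of the coefficients also appears. We take the Lipschitz class from [5], orthogonal steps from [15], and Gaussian conditioning from [1]. What is new here is the threshold for nonlinear mixed systems and its attainment by exact solutions. The converses in [5,6] use an overlap gap property; ours uses Itô's formula and one uniform matrix inequality.

## 2. The Algorithm: Convergence

Given real numbers $a_1,a_2$, we seek $z\in\mathbb R^n$ such that

$$|z|=1,\qquad g(z)=a_1,\qquad f(z)\le a_2. \tag{1}$$

Here $g$ has $m$ components and $f$ has $q$. We write $F=(g,f)$ and $M=m+q$. Superscripts denote components, and relations and products of vectors are componentwise.

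**Assumption 1:** $\xi(t)=\sum_{k=1}^d\xi_kt^k$, where $\xi_k\ge0$, $\xi_d>0$, $d\ge2$ and $\xi(1)=1$. The components of $F$ are $F^j(z)=G^j\cdot\phi(z)$. The vector $G=(G^j)\in\mathbb R^N$ is standard Gaussian, and $\phi(z)$ lists the monomials, scaled so that $\phi(z)\cdot\phi(z')=\xi(z\cdot z')$. □

**Assumption 2:** $\xi,a_1,a_2$ are fixed, $m/n\to\alpha$, $q/n\to\beta$, and $\alpha+\beta>0$. A type of constraint with density zero is absent. □

Kostlan forms correspond to $\xi(t)=t^d$. For $y\in\mathbb R^M$ let $\langle y\rangle=n^{-1}\sum_jy^j$. The residual is

$$R(z)=n^{-1/2}\big(|g(z)-a_1|^2+|(f(z)-a_2)^+|^2\big)^{1/2}.$$

Positive constants $c,C$ do not depend on $n$. The Appendix defines a norm $\Gamma(G)$ and a convex set $\mathcal O$, of probability at least $1-e^{-cn}$, on which the derivatives of $F$ in the unit ball are $O(\sqrt n)$.

An *$L$-Lipschitz algorithm* is a map $\mathcal A$ from $\mathbb R^N$ to the unit ball with

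$$|\mathcal A(G)-\mathcal A(G')|\le L|G-G'|/\sqrt n .$$

It may depend on an independent random seed, provided this holds for each seed.

We next define $\rho$. A *schedule* is a pair of nondecreasing Lipschitz functions $(p(t),s(t))$ on a compact interval, running from $(0,0)$ to $(1,1)$. Put

$$A=s\,\xi'(p),\qquad V=s\,\xi(p).$$

A *control* consists, for each type $i=1,2$, of a filtered probability space with a Brownian motion $B_i$ and progressively measurable processes $u_i,v_i$. For a pair of random variables $Y=(Y_1,Y_2)$, write $\langle Y\rangle=\alpha EY_1+\beta EY_2$. The control must satisfy the budget

$$\langle u(t)^2+v(t)^2\rangle\le1\quad\text{for almost every }t. \tag{2}$$

For each type it produces

$$X=\int\sqrt{\dot A\dot p}\;v\,dt+\int\Big(\sqrt{\dot V}+\sqrt{A\dot p}\;u\Big)dB. \tag{3}$$

Its *loss* is $\big(\alpha E(X_1-a_1)^2+\beta E((X_2-a_2)^+)^2\big)^{1/2}$. Let $\rho(\alpha,\beta)$ be the infimum of the loss over all schedules and controls.

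Call $(\alpha,\beta)$ *subcritical* if $\rho((1+\eta)\alpha,(1+\eta)\beta)=0$ for some $\eta>0$, and *supercritical* if $\rho(\alpha,\beta)>0$. Since $\rho$ is nondecreasing in both arguments, each ray from the origin has at most one point that is neither.

The algorithm takes its data from a discrete control. We write $\Delta$ for backward differences.

**Lemma 1:** For each $\varepsilon>0$ there exist an integer $T$, a strictly increasing sequence $(p_k,s_k)_{k=0}^T$ from $(0,0)$ to $(1,1)$, and bounded Lipschitz functions for each type,

$$v_k=v_k(\omega,Z_1,\dots,Z_{k-1}),\qquad y_k=y_k(\omega,Z_1,\dots,Z_k),\qquad 1\le k<T,$$

with the following properties. Let $\omega$ be uniform on $[0,1]$ and the $Z_k$ standard Gaussian, all independent. Then $y_k$ is odd in $Z_k$, $\langle y_k^2+v_k^2\rangle\le1$, and

$$X=\sum_{k=1}^T\sqrt{\Delta V_k}\,Z_k+\sum_{k=1}^{T-1}\sqrt{\Delta p_{k+1}}\big(\sqrt{A_k}\,y_k+\sqrt{\Delta A_k}\,v_k\big) \tag{4}$$

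has loss at most $\rho+\varepsilon$.

*Proof:* Start from a nearly optimal schedule and control on $[0,1]$. Each modification below changes (3) arbitrarily little in $L^2$.

First replace the schedule by $(1-\delta)(p,s)+\delta(t,t)$, which is strictly increasing. Divide $[0,1]$ into $T$ equal intervals. On each interval, replace the control by its average $(u_k,v_k)$ over the preceding one, using zero on the first. Jensen's inequality preserves (2), and these controls converge in $L^2$ as $T\to\infty$.

On the $k$-th interval replace the three coefficients in (3) by $T\sqrt{\Delta A_k\Delta p_{k+1}}$, $\sqrt{T\Delta V_k}$ and $\sqrt{TA_k\Delta p_{k+1}}$, with $\Delta p_{T+1}=0$. These are bounded and converge in measure. We obtain (4) with $y_k=u_kZ_k$, where the $Z_k$ are the normalized Brownian increments.

Each $Z_k$ is independent of the past. Sampling successively from conditional laws therefore realizes $(u_k,v_k)$ as functions of $(\omega,Z_1,\dots,Z_{k-1})$. Approximate these by bounded Lipschitz functions, and shrink them slightly to restore the budget. Finally, truncate the factor $Z_k$ in $y_k$ symmetrically at a high level. □

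**Algorithm**

*Data:* The objects of Lemma 1. A seed consisting of a Brownian bridge $B^\circ_s$ in $\mathbb R^N$, uniform variables $\omega^j$, and standard Gaussian vectors $\gamma_0,\dots,\gamma_{T-1}\in\mathbb R^n$, all independent.

*Comment:* $G_s=sG+B^\circ_s$ is a Brownian motion with $G_1=G$. Let $F_s$ be the system with coefficients $G_s$. Evaluating it takes one evaluation of $F$ and one of a polynomial generated from the seed.

*Step 0:* Set $k=1$ and $e_1=\gamma_0/|\gamma_0|$. Set $z_0,Y_0,J_0,y_0,v_0$ and $\Delta A_0$ to zero.

*Step 1:* Set $z_k=z_{k-1}+\sqrt{\Delta p_k}\,e_k$, $Y_k=F_{s_k}(z_k)$ and $J_k=DF_{s_k}(z_k)$. If $k=T$, go to Step 4.

*Step 2:* Compute

$$\hat Z_k=\frac{Y_k-Y_{k-1}-\sqrt{\Delta p_k}\,(\sqrt{A_{k-1}}\,y_{k-1}+\sqrt{\Delta A_{k-1}}\,v_{k-1})}{\sqrt{\Delta V_k}} .$$

Form $v_k,y_k\in\mathbb R^M$ by applying, in row $j$, the functions of its type to $(\omega^j,\hat Z_1^j,\dots,\hat Z_k^j)$.

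*Step 3:* Let $\vartheta_k^2=1-\langle y_k^2+v_k^2\rangle$, computed from the laws in Lemma 1. Set

$$w_k=\frac{J_k^\top y_k}{n\sqrt{A_k}}+\frac{(J_k-J_{k-1})^\top v_k}{n\sqrt{\Delta A_k}}+\frac{\vartheta_k\gamma_k}{\sqrt n}.$$

Let $e_{k+1}$ be the normalized projection of $w_k$ on $H_k=\{e_1,\dots,e_k\}^\perp$. Increase $k$ by one and go to Step 1.

*Step 4:* Let $H$ be the orthogonal complement of $e_1,\dots,e_T$ in $\mathbb R^n$. For $h\in H$ put $\chi(h)=\sqrt{1-|h|^2}\,z_T+h$ and $\Phi(h)=F(\chi(h))-(a_1,a_2)$. Set $h_0=0$.

*Step 5:* For $i=0,1,\dots$, set $h_{i+1}=h_i+h'$, where $h'\in H$ is the shortest vector with

$$\Phi(h_i)+D\Phi(h_i)h'\in\{0\}^m\times(-\infty,0]^q. \tag{5}$$

*Comment:* Step 5 is Robinson's iteration. Each pass solves one convex quadratic program. □

The analysis has three parts. We identify the new randomness in each step, show that the rows of $Y_T$ follow (4), and then verify a local substitute for the LI condition.

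**Lemma 2:** On an enlarged probability space there are standard Gaussian vectors $\nu_k\in\mathbb R^M$ and matrices $W_k\in\mathbb R^{M\times n}$, independent of each other and of $(\omega,\gamma)$, such that

$$Y_k=Y_{k-1}+\sqrt{\Delta p_k}\,J_{k-1}e_k+\sqrt{\Delta V_k-A_{k-1}\Delta p_k}\;\nu_k,$$

$$J_k|_{H_k}=\sum_{i\le k}\sqrt{\Delta A_i}\,W_i|_{H_k}.$$

*Proof:* Condition on $(\omega,\gamma)$ and on the values and Jacobians of $F_s$, $s\le s_{k-1}$, on the span of $e_1,\dots,e_{k-1}$. This determines $e_k$. By rotational invariance and induction, two families of coefficients retain their original independent Gaussian laws. They are the coefficients of degree at least two in the variables of $H_{k-1}$, and all increments after time $s_{k-1}$.

Both $Y_k-Y_{k-1}-\sqrt{\Delta p_k}J_{k-1}e_k$ and $(J_k-J_{k-1})|_{H_k}$ are linear in these families. They involve monomials of degree zero and one, respectively, in the variables of $H_k$, so they are independent. Their entries are independent, with respective variances

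$$s_{k-1}\big[\xi(p_k)-\xi(p_{k-1})-\xi'(p_{k-1})\Delta p_k\big]+\xi(p_k)\Delta s_k=\Delta V_k-A_{k-1}\Delta p_k,$$

$$s_{k-1}\big[\xi'(p_k)-\xi'(p_{k-1})\big]+\xi'(p_k)\Delta s_k=\Delta A_k .$$

Normalize them, and complete $W_k$ on $H_k^\perp$ with independent Gaussian entries. □

**Theorem 1:** Under Assumptions 1 and 2, for every $\varepsilon>0$ there are data and a constant $L$, independent of $n$, such that Steps 0–3 give $|z_T|=1$ and $R(z_T)\le\rho(\alpha,\beta)+\varepsilon$ with probability tending to one. With probability tending to one, $z_T$ also equals the output of an $L$-Lipschitz algorithm.

*Proof:* Apply Lemma 1 with $\varepsilon/2$. The $e_k$ are orthonormal, so $|z_T|=1$. All error terms below are in probability.

By Lemma 2, the run depends on the $W_i$ only through products with $y_k,v_k$ on the left and $e_k$ on the right. Let $U_k$ be the span of $y_l,v_l$, $l\le k$, and build orthonormal bases of these spaces successively. At stage $k$, first expose $W_i^\top x$ for every $i$ and every new basis vector $x$ of $U_k$. Then expose every $W_ie_{k+1}$. The products $W_ie_1$ are exposed at the start.

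A Gaussian matrix conditioned on such products remains standard on the orthogonal complements of the vectors already used. Writing $P$ for orthogonal projections, we therefore have

$$P_{H_k}W_i^\top x=P_{H_k}\Xi_ix\quad(x\in U_k),\qquad P_{U_k^\perp}W_ie_{k+1}=P_{U_k^\perp}\gamma'_{ik}.$$

Here $\Xi_i$ is linear. Its values on the basis vectors, and the $\gamma'_{ik}$, are standard Gaussian vectors, each independent of everything exposed earlier. Since the dimensions of the $U_k$ are bounded, uniformly in $x,x'$,

$$\Xi_ix\cdot\Xi_lx'=n\big(\delta_{il}\,x\cdot x'+o(|x||x'|)\big). \tag{6}$$

These vectors are also asymptotically orthogonal to the $\gamma_k$. Put $\tilde w_0=e_1$ and

$$\tilde w_k=\frac1n\sum_{i\le k}\sqrt{\Delta A_i/A_k}\;\Xi_iy_k+\frac1n\Xi_kv_k+\frac{\vartheta_k\gamma_k}{\sqrt n}.$$

Then $P_{H_k}w_k=P_{H_k}\tilde w_k$.

We claim that $e_l=\tilde w_{l-1}+o(1)$ and $\hat Z_l=Z_l+o(\sqrt n)$, where the $Z_l$ are independent standard Gaussian vectors, independent of $\omega$. This holds for $l=1$. Suppose it holds for $l\le k$.

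The functions of Lemma 1 are Lipschitz, so the law of large numbers applies to the products of the $y_l$ and $v_l$. Oddness gives $\langle y_ky_l\rangle\to0$ for $l<k$ and $\langle y_kv_l\rangle\to0$ for $l\le k$. Moreover, $\Xi_k$ does not occur in $\tilde w_l$ for $l<k$. Thus (6) gives $|\tilde w_k|\to1$ and $\tilde w_k\cdot\tilde w_l\to0$ for $l<k$. Hence $e_{k+1}=\tilde w_k+o(1)$.

For a unit vector $x\in U_k$, another use of (6) gives

$$x\cdot J_ke_{k+1}=\sum_{i\le k}\sqrt{\Delta A_i}\;\Xi_ix\cdot e_{k+1}=x\cdot\big(\sqrt{A_k}\,y_k+\sqrt{\Delta A_k}\,v_k\big)+o(\sqrt n).$$

Consequently

$$J_ke_{k+1}=\sqrt{A_k}\,y_k+\sqrt{\Delta A_k}\,v_k+\sum_{i\le k}\sqrt{\Delta A_i}\,\gamma'_{ik}+o(\sqrt n).$$

Insert this in Lemma 2. The Gaussian terms have total variance $\Delta V_{k+1}$ and define $Z_{k+1}$, which proves the claim.

Up to an error $o(\sqrt n)$, the rows of $Y_T=F(z_T)$ are therefore independent copies of (4). This proves the bound on $R$.

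Finally, fix the seed. Consider those $G$ for which $G_{s_k}/\sqrt{s_k}\in\mathcal O$, $|\gamma_k|\le2\sqrt n$ and $|P_{H_k}w_k|\ge1/2$ at every stage. This event has probability tending to one. For two such inputs $G,G'$, induction using (A1) and (A2) shows that

* $Y_k,\hat Z_k,y_k,v_k$, and $J_k$ in operator norm, change by at most $C|G-G'|$;
* $z_k,w_k,e_{k+1}$ change by at most $C|G-G'|/\sqrt n$.

Extend $G\mapsto z_T$ by Kirszbraun's theorem and project on the unit ball. □

To prepare for Step 5 we hold some variables in reserve. Fix $\delta>0$ with $\alpha<1-3\delta$. Run Steps 0–3 on the restriction of $F$ to the first $n'=\lfloor(1-\delta)n\rfloor$ variables, and Steps 4–5 on the whole system. Let $J=D\Phi(0)$.

**Lemma 3:** There are $c_1,\kappa>0$, independent of the data of Lemma 1, such that the following holds with probability tending to one. If $S$ consists of all the equations and at most $2\kappa n$ inequalities, then $|J^\top\lambda|\ge c_1\sqrt n\,|\lambda|$ for every $\lambda$ supported on $S$.

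*Proof:* Write $J=[J',J'']$, where $J''$ belongs to the reserved variables. By Lemma 2, $J'$ is the restriction, to a subspace of codimension $T$, of an $M\times n'$ matrix with independent $N(0,\xi'(1))$ entries. The entries of $J''$ have this same law and are independent of the run, which never uses their coefficients.

Fix $S$ with $|S|\le(1-2\delta)n$. By (A3) and interlacing, except with probability $e^{-cn}$, at most $T$ singular values of $J'_S$ are below $c\sqrt n$. Let $U$ be the span of the corresponding left singular vectors. By (A3) again, except with probability $e^{-cn}$, we have $|J_S''^\top\lambda|\ge c\sqrt n|\lambda|$ on $U$.

For a unit $\lambda$ whose component orthogonal to $U$ has length $t$, it follows on $\mathcal O$ that

$$|J^\top\lambda|\ge\sqrt n\,\max\{ct,\;c-Ct\}\ge c_1\sqrt n .$$

For large $n$ these constants do not depend on $T$. If $\kappa$ is small, there are fewer than $e^{cn/2}$ sets $S$, and a union bound finishes the proof. □

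**Theorem 2:** Under Assumptions 1 and 2, suppose that $\alpha<1$ and $(\alpha,\beta)$ is subcritical. Then $\delta$ and the data can be chosen independently of $n$ so that, with probability tending to one, Step 5 is always defined and $\chi(h_i)$ converges to a solution $\hat z$ of (1), with

$$|\chi(h_i)-\hat z|\le2^{-2^i}.$$

*Proof:* We first create a margin in the inequalities, assuming $\beta>0$. Take $\eta$ from the definition of subcriticality, and $\delta$ so small that $(1-\delta)^{-1}\le1+\eta/2$.

Controls admissible at $(1+\eta)(\alpha,\beta)$ leave a fixed part of the budget unused at $(\alpha,\beta)/(1-\delta)$. We may therefore subtract a fixed $c>0$ from $v_2$. This lowers $X_2$ by $cI$, where $I=\int\sqrt{\dot A\dot p}\,dt$.

For controls of small loss, $I$ is bounded away from zero. Indeed, $I\ge\int\sqrt{s\xi''(p)}\,dp$, so

$$\int s\,dp\le t+I/\sqrt{\xi''(t)}\qquad(0<t<1).$$

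If $I\to0$, then $\int A\,dp\to0$. By (2) and (3), $X_2$ then approaches a standard Gaussian in $L^2$, and the loss cannot tend to zero.

Hence there is $\delta_1>0$ for which the value of the control problem at $(\alpha,\beta)/(1-\delta)$ remains zero when $a_2$ is replaced by $a_2-\delta_1$. For any prescribed $\varepsilon>0$, Theorem 1 now gives

$$|g(z_T)-a_1|^2+|(f(z_T)-a_2+\delta_1)^+|^2\le\varepsilon^2n .$$

If $\beta=0$, this follows directly from Theorem 1.

On $\mathcal O$, the norm and Lipschitz constant of $D\Phi$ on $|h|\le1/2$ are at most $C\sqrt n$. Let $|h|\le\varepsilon_1$, where $\varepsilon\le\varepsilon_1$, and put $R=R(\chi(h))\le C\varepsilon_1$. Let $S$ consist of the equations and those inequalities with $\Phi^j(h)>-\delta_1/2$. For small $\varepsilon_1$, it contains at most $\kappa n$ inequalities, and Lemma 3 holds for $D\Phi(h)$ with constant $c_1/2$.

We show that the linearized system (5) at $h$ has a solution of length at most $4R/c_1$. By separation, it suffices to prove

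$$\lambda\cdot\Phi(h)\le(4R/c_1)\,|D\Phi(h)^\top\lambda| \tag{7}$$

whenever the inequality components of $\lambda$ are nonnegative. We have

$$\lambda\cdot\Phi(h)\le\sqrt nR\,|\lambda_S|-\tfrac12\delta_1\|\lambda_{S^c}\|_1 .$$

We may thus assume that $\|\lambda_{S^c}\|_1\le2\sqrt nR|\lambda_S|/\delta_1$. Add to $S$ the $\lfloor\kappa n\rfloor$ largest remaining coordinates of $\lambda$. What is left has Euclidean norm at most

$$\|\lambda_{S^c}\|_1/\sqrt{\kappa n}\le C\varepsilon_1|\lambda_S|/(\delta_1\sqrt\kappa).$$

For small $\varepsilon_1$, Lemma 3 gives $|D\Phi(h)^\top\lambda|\ge c_1\sqrt n|\lambda_S|/4$. This proves (7).

As long as $|h_i|\le\varepsilon_1$, we conclude that

$$|h_{i+1}-h_i|\le4R(\chi(h_i))/c_1,\qquad R(\chi(h_{i+1}))\le C\,R(\chi(h_i))^2 .$$

Choose $\varepsilon$ small enough that the steps sum to less than $\varepsilon_1$ and the stated error bound holds. The limit has residual zero. □

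## 3. Optimality of the Threshold

We now extract a control from an arbitrary Lipschitz algorithm. The main task is to derive the budget (2). We do so first for one vector, then for a matrix, and finally along a martingale.

Fix $L\ge1$ and $\delta>0$. In the next two lemmas, $0<s\le1$, $|z|\le1$, and $F$ has coefficients $\sqrt s\,G$. Let $F_\zeta$ be the system with coefficients $\zeta$, an independent standard Gaussian vector. Systems and their derivatives are evaluated at $z$, and $\xi,\xi',\xi''$ at $|z|^2$. We assume that

$$\bar A:=s\xi'\ge\delta .$$

Let $\lambda,t\in\mathbb R^M$ satisfy $|\lambda|\le C\sqrt n$ and $\delta'\le t^j\le1/\delta'$, for a fixed $\delta'>0$. Put $\mu=(1-t)/\bar A$, and define

$$\begin{aligned}\Psi(y)={}&\big\langle\lambda\,(D^2F[y,y]+2DF_\zeta\,y)+\mu\,(DF\,y+F_\zeta)^2\big\rangle\\&-|y|^2-(\xi'+s\xi''|y|^2)\langle\lambda^2\rangle-(\xi+\bar A|y|^2)\langle\mu/t\rangle .\end{aligned}$$

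**Lemma 4:** For each $\varepsilon>0$, uniformly in the fixed parameters $s,z,\lambda,t$,

$$P\big(\sup\{\Psi(y):y\perp z,\ |y|\le2L\}>\varepsilon\big)\to0 .$$

If $z=0$, the supremum is taken over any fixed hyperplane.

*Proof:* On $z^\perp$, the objects $DF$, $D^2F$, $F_\zeta$ and $DF_\zeta$ are independent. We can write

$$DF=\sqrt{\bar A}\,W,\qquad F_\zeta=\sqrt\xi\,\gamma_3,\qquad\langle\lambda DF_\zeta y\rangle=\sqrt{\xi'\langle\lambda^2\rangle/n}\;\gamma_2\cdot y,$$

with $W,\gamma_2,\gamma_3$ standard Gaussian. The process $\langle\lambda D^2F[y,y]\rangle$ has covariance $2\kappa^2(y\cdot y')^2/n$, where $\kappa^2=s\xi''\langle\lambda^2\rangle$.

For real $x$, the number $\mu^jx^2$ is the extremum of $2\eta^jx-(\eta^j)^2/\mu^j$ over $\eta^j$. It is a maximum if $\mu^j>0$ and a minimum if $\mu^j<0$. If $\mu^j=0$, set $\eta^j=0$. Thus $\sup\Psi$ is a maximum over $(y,\eta_+)$ of a minimum over $\eta_-$. With probability tending to one, both $\eta_+$ and $\eta_-$ can be confined to balls of radius $C\sqrt n$.

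Condition on $\gamma_2,\gamma_3$, and compare the processes

$$X=\frac{2\sqrt{\bar A}}n\big(\eta\cdot Wy+|\eta||y|\,\theta_1\big)+\langle\lambda D^2F[y,y]\rangle+\sqrt{2/n}\;\kappa|y|^2\theta_2,$$

$$Y=\frac{2\sqrt{\bar A}}n\big(|\eta|\,\gamma\cdot y+|y|\,\gamma'\cdot\eta\big)+\frac{2\kappa}{\sqrt n}|y|\,\gamma_1\cdot y .$$

The new scalars $\theta_1,\theta_2$ and vectors $\gamma,\gamma',\gamma_1$ are independent and standard Gaussian. The terms containing $\theta_1,\theta_2$ are $o(1)$. The covariance of $X$ minus that of $Y$ is

$$\frac{4\bar A}{n^2}(|\eta||\eta'|-\eta\cdot\eta')(|y||y'|-y\cdot y')+\frac{2\kappa^2}n(|y||y'|-y\cdot y')^2 .$$

This is nonnegative and vanishes when $y=y'$. By Gordon's theorem (A4), we may replace $X$ by $Y$.

The terms containing $\gamma,\gamma_1,\gamma_2$ then sum to at most

$$2|y|\big(\bar A\langle\eta^2\rangle+\kappa^2|y|^2+\xi'\langle\lambda^2\rangle\big)^{1/2}+o(1)\le|y|^2+\bar A\langle\eta^2\rangle+\kappa^2|y|^2+\xi'\langle\lambda^2\rangle+o(1).$$

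Put $x=\sqrt{\bar A}\,|y|\gamma'+\sqrt\xi\,\gamma_3$. Since $1/\mu-\bar A=t/\mu$, what remains is

$$\langle2\eta x-\eta^2t/\mu\rangle-(\xi+\bar A|y|^2)\langle\mu/t\rangle+o(1).$$

Maximize over $\eta_+$, and take $\eta=x\mu/t$ in the other coordinates. The first term is then at most $\langle x^2\mu/t\rangle$. By the law of large numbers, this equals $(\xi+\bar A|y|^2)\langle\mu/t\rangle+o(1)$, uniformly in $|y|\le2L$. □

For a linear map $K:\mathbb R^N\to\mathbb R^n$ with $\|K\|\le L/\sqrt n$, put $y=K\zeta$ and

$$b=E_\zeta\big[\tfrac12D^2F[y,y]+DF_\zeta\,y\big],\qquad\sigma^2=E_\zeta(DF\,y+F_\zeta)^2,\quad\sigma\ge0,$$

$$Q=\|K\|_F^2\le L^2,\qquad\bar A'=\xi'+s\xi''Q,\qquad\bar V'=\xi+\bar AQ .$$

The second term of $b^j$ is $\operatorname{tr}(K^jD\phi)$, where $K^j$ is the block of $K$ belonging to row $j$. Since $\|D\phi\|_F^2\le Cn$, (A1) gives

$$\langle b^2+\sigma^2\rangle\le C(1+\Gamma(G)^2). \tag{8}$$

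**Lemma 5:** For each $\varepsilon>0$ and each $s$, with probability at least $1-e^{-cn}$, every $z$ with $\bar A\ge\delta$ and every such $K$ satisfy

$$\frac{\langle b^2\rangle}{\bar A'}+\frac{\langle(\sigma-\sqrt{\bar V'})^2\rangle}{\bar A}\le Q+\varepsilon. \tag{9}$$

This holds for large $n$, uniformly in $s$.

*Proof:* Fix $z,\lambda,t$ and a small $\varepsilon'>0$. Let

$$\mathcal D(G)=\sup_KE_\zeta\Psi(K\zeta)=\sup_K\big\{\langle2\lambda b+\mu\sigma^2\rangle-Q-\bar A'\langle\lambda^2\rangle-\bar V'\langle\mu/t\rangle\big\}.$$

For $G\in\mathcal O$, the function $\Psi(K\zeta)$ is a constant plus a quadratic form in $\zeta$ of rank $O(n)$ and norm $O(1/n)$. Its variance is therefore $O(1/n)$.

With $\zeta$-probability tending to one, uniformly in $K$, we also have $\zeta\in\mathcal O$, $|K\zeta|\le2L$, and the component of $K\zeta$ normal to $z^\perp$ is at most $n^{-1/4}$. On this event $\Psi$ has bounded Lipschitz constant for $|y|\le2L$, so that component changes it by $o(1)$.

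By Lemma 4 and Markov's inequality, for all $G$ outside a set of probability $o(1)$, the supremum in that lemma is at most $\varepsilon'$ with $\zeta$-probability at least $1/2$. For each $K$ some $\zeta$ satisfies all these conditions. Hence $P(G\in\mathcal O,\ \mathcal D\le2\varepsilon')\to1$.

We next strengthen this probability. Since $\|K\|$ and $\|KK^\top\|_F$ are $O(n^{-1/2})$, (A2) shows that replacing $G$ by $G'$ changes the vectors $b$ and $\sigma$ by at most $C|G-G'|/\sqrt n$. With (8), this makes $\mathcal D$ Lipschitz on $\mathcal O$ with constant $C/n$. Extend it to $\mathbb R^N$ and apply Gaussian concentration:

$$P(G\in\mathcal O,\ \mathcal D>3\varepsilon')\le e^{-cn^2}.$$

On $\mathcal O$, the Lipschitz constant of $\mathcal D$ in $(z,\lambda,t)$ is polynomial in $n$. A net of size $e^{O(n\log n)}$ therefore gives $\mathcal D\le4\varepsilon'$ for all these parameters simultaneously.

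Now take $\lambda=b/\bar A'$, which is allowed by (8) and $\bar A'\ge\delta$. Take $t^j$ to be the point of $[\delta',1/\delta']$ nearest to $\sqrt{\bar V'}/\sigma^j$, or any point of that interval if both terms vanish. Then

$$\bar A\,(\mu\sigma^2-\bar V'\mu/t)=\sigma^2+\bar V'-t\sigma^2-\bar V'/t\ge(\sigma-\sqrt{\bar V'})^2-\delta'(\sigma^2+\bar V').$$

The left side of (9) is thus at most $Q+4\varepsilon'+C\delta'/\delta$, where $C$ is independent of $\delta'$. Choose $\varepsilon'$ and $\delta'$ small. □

**Theorem 3:** Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $\delta>0$ with the following property. For each $L$ there is $c>0$ such that, for large $n$, every $L$-Lipschitz algorithm satisfies

$$P\big(|\mathcal A|\ge1-\delta\ \text{ and }\ R(\mathcal A)\le\rho(\alpha,\beta)-\varepsilon\big)\le e^{-cn}.$$

*Proof:* Fix the seed. On $\mathcal O$, both $|\mathcal A|$ and $R(\mathcal A)$ are $O(n^{-1/2})$-Lipschitz, and everywhere $R\le C(1+\Gamma)$. By concentration, it suffices to assume $E|\mathcal A|^2\ge1-3\delta$ and prove $(ER(\mathcal A)^2)^{1/2}\ge\rho-\varepsilon/2$.

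Let $G_s$ be a Brownian motion with $G_1=G$, and let $z_s=E[\mathcal A(G)\mid G_s]$. Then

$$dz_s=K_s\,dG_s,\qquad K_s=E[D\mathcal A(G)\mid G_s],\qquad\|K_s\|\le L/\sqrt n .$$

By Itô's formula, $Y^j_s=G^j_s\cdot\phi(z_s)$ has drift $b^j$ and diffusion coefficient $\sigma^j$, evaluated at $(G_s,z_s,K_s)$. It starts at zero and ends at $F^j(\mathcal A)$.

*The schedule.* Put $p(s)=E|z_s|^2$ and $Q_s=\|K_s\|_F^2$. Since $Q_s$ is a submartingale, $\dot p=EQ_s$ is nondecreasing and at most $L^2$. Also $\operatorname{Var}|z_s|^2\le4L^2/n$. For $s\le1-h$ the submartingale property gives

$$Q_s\le h^{-1}E\big[|z_{s+h}|^2-|z_s|^2\mid G_s\big].$$

Therefore $E(Q_s-\dot p(s))^+\le\dot p(s+h)-\dot p(s)+4L/(h\sqrt n)$. Integrating with $h=n^{-1/4}$, and using $E(Q_s-\dot p)=0$, we obtain

$$\int_0^1E|Q_s-\dot p(s)|\,ds=O(n^{-1/4}). \tag{10}$$

Use the schedule $(p(s),s)$. Precede it by a segment from $(0,0)$ to $(p(0),0)$, and follow it by a segment from $(p(1),1)$ to $(1,1)$. Use zero control on both segments. The first contributes nothing to (3), and the second contributes variance $O(\delta)$.

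Let $s_0$ be the time at which $A=2\delta$, and use zero control before $s_0$ as well. Since $V\le A$, this part of (3) has variance at most $2\delta$. By (A1), also $E\langle Y_{s_0}^2\rangle\le C\delta+o(1)$. The constants in these $O(\delta)$ bounds do not depend on $L$.

*The control.* For $s>s_0$, let $\Omega_s$ be the event that $G_s/\sqrt s\in\mathcal O$, that (9) holds with tolerance $\varepsilon'$, and that $\big||z_s|^2-p(s)\big|\le n^{-1/4}$. Its probability tends to one uniformly in $s$.

On $\Omega_s$, the quantities $\bar A,\bar A',\bar V',Q_s$ differ from $A,\dot A,\dot V,\dot p$ by $O(n^{-1/4}+|Q_s-\dot p|)$. Put $\tilde b=b\,1_{\Omega_s}$ and $\tilde\sigma=(\sigma-\sqrt{\dot V})1_{\Omega_s}$.

For each type choose a uniformly random row, independently of $G_s$. Write its martingale part as $\int\sigma\,dB$, enlarging the space if necessary. By (8)–(10), these rows satisfy

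$$\langle\tilde b^2/\dot A+\tilde\sigma^2/A\rangle\le\dot p+\epsilon_s,\qquad\int\epsilon_s\,ds\le\varepsilon'+o(1),$$

for a deterministic $\epsilon_s>0$. Hence

$$v=\frac{\tilde b}{\sqrt{\dot A(\dot p+\epsilon_s)}},\qquad u=\frac{\tilde\sigma}{\sqrt{A(\dot p+\epsilon_s)}}$$

satisfy the budget (2). Moreover, since $(\sqrt{\dot p+\epsilon_s}-\sqrt{\dot p})^2\le\epsilon_s$,

$$\Big\langle\big(\tilde b-\sqrt{\dot A\dot p}\,v\big)^2+\big(\tilde\sigma-\sqrt{A\dot p}\,u\big)^2\Big\rangle\le(\dot A+A)\,\epsilon_s .$$

By (8), the complement of $\Omega_s$ contributes $o(1)$ in mean square.

Thus (3) differs from the final value of the chosen row by at most $C\sqrt\delta+C_L\sqrt{\varepsilon'}+o(1)$ in the weighted $L^2$ norm. It follows that

$$\rho\le(ER(\mathcal A)^2)^{1/2}+C\sqrt\delta+C_L\sqrt{\varepsilon'}+o(1).$$

Choose $\delta$ first and $\varepsilon'$ afterwards. □

## 4. Location of the Threshold for Kostlan Forms

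**Theorem 4:** Let $\xi(t)=t^d$ with $d\ge2$, and let $a_1=a_2=0$.

(i) The pair $(\alpha,\beta)$ is subcritical if $\alpha+2\beta/5<1$. For $d\ge5$, it is subcritical if $\alpha+\beta/3<1$.

(ii) There is an absolute constant $\beta_0>0$ such that every pair with $\alpha<1$ and $\beta<\beta_0$ is subcritical.

(iii) $\rho(\alpha,\beta)\ge\sqrt{\alpha+\beta/2}-2\sqrt{1-1/d}$.

(iv) If $\alpha=0$ and $\beta<\frac12\log(d/2)$, then (1) has a solution with probability tending to one.

*Proof:* Put $\theta=2\sqrt{1-1/d}\ge\sqrt2$. For (i) and (ii), use the schedule that raises $s$ to one before raising $p$. With $x=p^{d/2}$ as time, (3) becomes

$$X=\theta\int_0^1v\,dx+\int_0^1(1+u)\,dN_x,$$

where $N_x$ is a Gaussian martingale of variance $x^2$. Call $E(u^2+v^2)$ the cost.

(i) For the equations take $u=-1$, $v=0$. Then $X_1=0$, at cost one.

For the inequalities choose $\kappa$, put $\tau=P(N_1>\kappa)$, and take $u=-P(N_1>\kappa\mid N_x)$. By Itô's formula,

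$$\int(1+u)\,dN=\min(N_1,\kappa)+E(N_1-\kappa)^+\le\varphi(\kappa)+(1-\tau)\kappa,$$

where $\varphi$ is the standard Gaussian density.

The Hermite expansion shows that $Eu^2$ is convex in $x^2$. Its endpoint values are $\tau^2$ and $\tau$. Hence $v=-\sqrt{\tau(1-\tau)(1-x^2)}$ keeps the cost at most $\tau$. We obtain $X_2\le0$ provided that

$$\frac{\pi\theta}4\sqrt{\tau(1-\tau)}\ge\varphi(\kappa)+(1-\tau)\kappa .$$

For $\tau=2/5$, the left side exceeds $0.544$ and the right side is below $0.539$. For $\tau=1/3$ and $d\ge5$, the corresponding bounds are $0.662$ and $0.651$. In each case $\rho=0$ whenever $\alpha+\tau\beta\le1$.

(ii) For the equations take $u=-1+\frac12(1-x)^2$ and $v=-(1-x)N_x/\theta$. The controlled process is $\frac12(1-x)^2N_x$, which ends at zero. Its cost is

$$1-(1-x)^2+\tfrac14(1-x)^4+\theta^{-2}x^2(1-x)^2\le1-\tfrac12(1-x)^2 .$$

For the inequalities take $u=0$. Let $x_k=1-2^{-k}$, and for $k\ge1$ put

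$$D_k=N_{x_k}-N_{x_{k-1}},\qquad l_k=k2^{-k/2},\qquad l=\sum_{k\ge1}l_k .$$

On $(x_k,x_{k+1}]$ set

$$\theta v=-2l(1-x)-2^{k+1}(D_k-l_k)^+,$$

omitting the last term when $k=0$. Then $X_2=\sum_k\min(D_k,l_k)-l\le0$.

Since $\operatorname{Var}D_k\le2^{1-k}$, we have $E((D_k-l_k)^+)^2\le C2^{-k}e^{-k^2/4}$. The cost is therefore at most $C'(1-x)^2$, with $C'$ absolute. Thus $\rho(1,\beta_0)=0$ for $\beta_0=1/(2C')$, and (ii) follows by monotonicity.

(iii) Take any schedule and control. Put $N=\int\sqrt{\dot V}dB$, which is standard Gaussian, and $D=\alpha+\beta/2$. Let $\Lambda=N$ for the equations and $\Lambda=N^+$ for the inequalities. Then $\langle\Lambda^2\rangle=\langle\Lambda N\rangle=D$, and $\langle\Lambda X\rangle$ is at most $\sqrt D$ times the loss.

Let $\Lambda_t$ be the martingale of conditional expectations of $\Lambda$. Write $d\Lambda_t=h\,dB$ and $\psi=\langle\Lambda_t^2\rangle\le D$, so that $\dot\psi=\langle h^2\rangle$. By (2), (3) and the Cauchy–Schwarz inequality,

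$$\langle\Lambda X\rangle=D+\int\Big\langle\sqrt{\dot A\dot p}\,\Lambda_tv+\sqrt{A\dot p}\,hu\Big\rangle dt\ge D-\int\sqrt{\dot p\,(A\psi)^{\displaystyle\cdot}}\;dt .$$

The square of the last integral is at most

$$\int p^{d/2-1}dp\int p^{1-d/2}\,d(A\psi).$$

The first factor is $2/d$. Since $A\psi\le Dd\,p^{d-1}$, integration by parts bounds the second by $Dd+D(d-2)$. Hence $\langle\Lambda X\rangle\ge D-\theta\sqrt D$, which proves (iii).

(iv) Here $d\ge3$. Let $S$ be the normalized surface measure of the feasible set, and let $t$ be a coordinate of a uniform point on the sphere. The Gaussian quadrant formula gives

$$\frac{ES^2}{(ES)^2}=E\Big(1+\frac2\pi\arcsin t^d\Big)^q\le Ee^{q|t|^d}.$$

The density of $t$ is proportional to $(1-t^2)^{(n-3)/2}$, and

$$-\log(1-t^2)\ge\sum_{k\le d/2}t^{2k}/k\ge|t|^d\log(d/2).$$

Substitute $t=x/\sqrt n$. The integrand, including the density, is dominated by $Ce^{-cx^2}$, while $q|t|^d\to0$ for fixed $x$. The ratio therefore tends to one, and so does $P(S>0)$. □

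## Conclusion

For these random systems the LI condition is not the limit of Newton derived methods. The limit for Lipschitz algorithms is the boundary of the region $\rho=0$. Strictly inside it, and for $\alpha<1$, a bounded number of Jacobians suffices to reach the domain of quadratic convergence.

For Kostlan inequalities alone, the critical value of $\beta$ lies between $5/2$ and $8(1-1/d)$, whereas the LI condition fails at $\beta=2$. The range in which solutions exist grows without bound with $d$.

We have not found $\rho$ in closed form. Exact solutions at $\alpha=1$, degrees growing with $n$, and algorithms outside the Lipschitz class are not covered.

## Appendix

We collect the standard facts used above; see [2,4,7].

*Concentration.* If $h$ is $\Lambda$-Lipschitz and $G$ is standard Gaussian, then $\operatorname{Var}h(G)\le\Lambda^2$, and $h(G)$ deviates from its median by more than $t$ with probability at most $2e^{-t^2/2\Lambda^2}$. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends with the same constant.

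*Derivatives.* For $\xi_k>0$, write the part of $F$ of degree $k$ as $\sqrt{\xi_k}\,T_k[z,\dots,z]$, with $T_k$ symmetric. Let $\Gamma(G)=n^{-1/2}\sum_k\|T_k\|$, using the operator norms of these multilinear maps. The usual net argument gives $E\Gamma\le C$. By concentration, $\Gamma$ has bounded moments, and $\mathcal O=\{\Gamma\le C_0\}$ has probability at least $1-e^{-cn}$ for large $C_0$. For $|z|\le1$ and $i\le3$,

$$\|D^iF(z)\|\le C\Gamma\sqrt n,\qquad|F(z)|^2\le C\Gamma^2n\,\xi(|z|^2), \tag{A1}$$

$$\|D^iF(z)\|_F\le C|G|. \tag{A2}$$

Since $F$ is linear in $G$, (A2) also applies to differences.

*Singular values* [2]. If $k\le l$, then with probability at least $1-2e^{-t^2/2}$ every singular value of a standard Gaussian $k\times l$ matrix lies in

$$\big[\sqrt l-\sqrt k-t,\ \sqrt l+\sqrt k+t\big]. \tag{A3}$$

*Gordon's theorem* [4]. Let $X_{ij},Y_{ij}$ be centered Gaussian arrays. Suppose that $EX_{ij}X_{ik}=EY_{ij}Y_{ik}$, and that $EX_{ij}X_{lk}\ge EY_{ij}Y_{lk}$ for $i\ne l$. Then, for all real $\psi_{ij}$ and $t$,

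$$P\big(\max_i\min_j(X_{ij}+\psi_{ij})>t\big)\le P\big(\max_i\min_j(Y_{ij}+\psi_{ij})>t\big). \tag{A4}$$

The result extends by approximation to continuous processes on compact index sets.
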